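# Beyond the Adaptivity Gap: Extra Seeds Replace Feedback in Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser who commissions influencers one at a time can watch each cascade before making the next choice. We show that, in the independent cascade model, a constant-factor increase in budget can replace this information. For every $\varepsilon\in(0,1]$ there is a constant $C(\varepsilon)=\exp(O(\log^2(2/\varepsilon)))$ with the following property. On every directed network, $C(\varepsilon)k$ seeds chosen in advance by the standard greedy rule earn at least $1-\varepsilon$ times the reward of the best adaptive policy with $k$ seeds and full-adoption feedback.

The same guarantee holds for the greedy policy under myopic, delayed or any other arc-level feedback, where adaptive submodularity can fail. A randomized version holds for all nodes simultaneously. In particular, the adaptivity gap is bounded by an absolute constant; the best previous bound for $n$-node networks was $O(\log n/\log\log n)$. The proof rests on a potential that is convex in the probability of each arc next to the target. We also show that $C(\varepsilon)$ must grow at least linearly in $1/\varepsilon$.

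## 1. Introduction

A brand can run an influencer campaign in two ways. It can sign all its influencers at the outset, or it can sign them in rounds and use each cascade to decide whom to approach next. The second approach avoids paying for audiences that have already been reached. It also requires the brand to track every cascade and wait for it to end. The basic question of adaptive influence maximization is what this feedback is worth.

In this paper, we measure its worth in seeds. Diffusion follows the independent cascade (IC) model of Kempe, Kleinberg and Tardos (2003). The benchmark is the optimal policy that uses $k$ seeds and sees each cascade in full. We ask how many seeds are needed to come within $1-\varepsilon$ of this benchmark when one sees less, or nothing.

Earlier work follows two lines. The first analyzes the greedy policy. Golovin and Krause (2011) prove a $1-1/e$ guarantee under full-adoption feedback through adaptive submodularity. Wang, Xu and Truong (2019), whose paper is our starting point, ask what survives outside that framework. They study a model in which users can be commissioned repeatedly but share without pay only once, and every cascade is still observed in full.

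The second line studies the *adaptivity gap*, the ratio of the adaptive optimum to the non-adaptive optimum at equal budgets. Under full-adoption feedback, de Azevedo and Hennebelle (2026) place the worst-case gap between $(3+\sqrt5)/2$ and $O(\log n/\log\log n)$.

We prove one inequality that addresses both lines. Let $\mathrm{OPT}_k$ be the benchmark, and let $f_l$ be the expected reward of $l$ greedy seeds under an arbitrary feedback rule. We show that

$$
f_l\ \ge\ \frac{1-e^{-\delta l/k}}{1+\varepsilon}\,\mathrm{OPT}_k ,
$$

where $\delta>0$ depends only on $\varepsilon$. Thus, as $l/k$ grows, the guarantee tends to the whole adaptive optimum, uniformly over networks, rewards, budgets and feedback rules. We also obtain a node-by-node version, and a version for the model of Wang, Xu and Truong.

The constants we obtain are very large. The result is structural and should not be read as a practical budget recommendation.

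## 2. Problem Formulation

The network is a finite directed graph $G=(V,E)$ with rewards $r(v)\ge0$. An arc $(u,w)$ has tail $u$ and head $w$. Each arc $e$ is *live* independently with probability $p_e\in[0,1]$, and is *dead* otherwise. We write $S\to v$ if a live path, possibly of length zero, leads from a node of $S$ to $v$. Seeding $S$ activates exactly these nodes $v$ and earns the sum of their rewards. Seeds may be restricted to any fixed set of eligible nodes.

### 2.1. Limitations of existing guarantees

Under full-adoption feedback, Chen and Peng (2019) bound the adaptivity gap on arborescences and one-directional bipartite graphs. D'Angelo, Poddar and Vinci (2023) prove the bound $\lceil n^{1/3}\rceil$ for general graphs. Besides the results quoted above, de Azevedo and Hennebelle (2026) prove the bounds $5\sqrt k$ for undirected graphs and $2$ for bi-directed forests.

Under myopic feedback, only the arcs leaving a seed are seen. Peng and Chen (2019) and D'Angelo, Poddar and Vinci (2021) prove constant-factor guarantees in this setting, against the best *myopic* policy. Tong and Wang (2019) treat general feedback, with a guarantee that depends on the instance.

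None of these results shows that a constant multiple of the budget recovers nearly all of $\mathrm{OPT}_k$ on general networks.

### 2.2. Beyond a constant gap

A constant adaptivity gap would not settle our question by repetition. After a first batch of seeds, the remaining instance depends on a cascade that a non-adaptive planner does not see.

Instead, we need an adaptive counterpart of the union bound behind the analysis of greedy algorithms. Fix a set $Y$. If a random seed set $S$ is independent of the arcs and $x_u=\mathbb P(u\in S)$, then

$$
\mathbb P(S\to v)\le \mathbb P(Y\to v)+\sum_u x_u\,\mathbb P(u\to v,\ Y\not\to v). \tag{1}
$$

For adaptive policies, (1) is false. Take a single arc $(y,v)$ of probability $1-\eta$, and let $Y=\{y\}$. Seed $y$, and then seed $v$ if it is still inactive. The left side of (1) is $1$, and the right side is $1-\eta+\eta^2$. Multiplying the sum by a constant does not repair the inequality. We show that it does suffice if the first term is also multiplied by $1+\varepsilon$.

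### 2.3. Notation and definitions

**Adaptive policy.** A policy $\pi$ chooses seeds one at a time, possibly at random, and eventually stops. Before each choice, it sees the states of all arcs whose tails are active. This is *full-adoption feedback*. We regard $\pi$ as defined for every assignment of states to the arcs. Its final seed set is $S_\pi$, and $x_u=\mathbb P(u\in S_\pi)$.

**Benchmark.** $\mathrm{OPT}_k$ is the largest expected reward of a policy that never uses more than $k$ seeds.

**Feedback rule.** Between seedings, a feedback rule inspects arcs one at a time. The next arc, and the decision to stop inspecting, may depend on the seeds so far, on the states seen so far, and on independent randomness. Examples are no feedback, myopic feedback, observation of a bounded number of diffusion steps, and full-adoption feedback.

**Approximate greedy policy.** Let $Y_i$ be the set of the first $i$ seeds, and let $\mathcal F_i$ be the information available before the next choice. Put

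$$
\Delta_i(u)=\sum_v r(v)\,\mathbb P(u\to v,\ Y_i\not\to v\mid\mathcal F_i).
$$

Following Wang, Xu and Truong, an $(\alpha,\beta)$-approximate greedy policy chooses, with conditional probability at least $\beta$, an eligible node whose gain is at least $1/\alpha$ of the largest eligible gain. Its expected reward from $l$ seeds, once all cascades have ended, is $f_l$.

**The constant $\delta$.** For $0<\varepsilon\le1$, define

$$
J=\left\lceil\log_2\frac{2\cdot10^8}{\varepsilon}\right\rceil,\qquad
\delta=\delta(\varepsilon)=e^{-1}\left(\frac{\varepsilon}{16}\right)^{51J}. \tag{2}
$$

Thus $1/\delta=\exp(O(\log^2(2/\varepsilon)))$. Other logarithms are natural.

## 3. Performance of the Greedy Policy under Arbitrary Feedback

We first state the inequality that links an adaptive policy to a fixed seed set, and derive its consequences. Section 4 proves it.

### 3.1. The linking inequality

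**Theorem 1.** *For every network, every adaptive policy $\pi$, every $Y\subseteq V$, every node $v$ and every $0<\varepsilon\le1$,*

$$
\mathbb P(S_\pi\to v)\ \le\ (1+\varepsilon)\,\mathbb P(Y\to v)+\frac1{\delta(\varepsilon)}\sum_u x_u\,\mathbb P(u\to v,\ Y\not\to v). \tag{3}
$$

The closest earlier statement is Lemma 5 of de Azevedo and Hennebelle (2026). It applies to undirected graphs, with coefficient $4(\sum_u x_u)^{1/2}$ on the first term and $2$ on the second.

### 3.2. Performance guarantee of the approximate greedy policy

**Theorem 2.** *Under any feedback rule, every $(\alpha,\beta)$-approximate greedy policy satisfies*

$$
f_l\ \ge\ \frac{1-e^{-\beta\delta l/(\alpha k)}}{1+\varepsilon}\,\mathrm{OPT}_k
$$

*for all positive integers $l,k$ and all $0<\varepsilon\le1$. In particular, $\lceil k\delta^{-1}\log(1/\varepsilon)\rceil$ greedy seeds chosen without feedback earn at least $(1-2\varepsilon)\mathrm{OPT}_k$.*

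*Proof.* Conditional on $\mathcal F_i$, the uninspected arcs are independent and have their original probabilities. The conditional law is therefore another IC instance, in which inspected arcs have probability $0$ or $1$.

Apply Theorem 1 to that instance, with $Y=Y_i$ and with a policy that attains $\mathrm{OPT}_k$ in the original instance. This policy never uses more than $k$ seeds. Multiplying by $r(v)$, summing over $v$ and taking expectations gives

$$
\mathrm{OPT}_k\le(1+\varepsilon)f_i+\frac k\delta\,\mathbb E\max_u\Delta_i(u)
\le(1+\varepsilon)f_i+\frac{\alpha k}{\beta\delta}(f_{i+1}-f_i).
$$

Let $d_i=\max\{0,\ \mathrm{OPT}_k/(1+\varepsilon)-f_i\}$. Since $f_i$ is nondecreasing, we obtain $d_{i+1}\le(1-\beta\delta/(\alpha k))d_i$. Iterating from $f_0=0$ proves the claim. ∎

Taking $l=k$ and no feedback shows that the adaptivity gap is bounded by an absolute constant.

### 3.3. A guarantee for every node

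The next result gives one non-adaptive campaign that works for all rewards and all seeding costs. The averaging step is as in Proposition 7 of de Azevedo and Hennebelle (2026).

**Theorem 3.** *Given a policy $\pi$, let $t=1/(\varepsilon\delta)$. Form $Y$ by including each node $u$ independently with probability $1-e^{-tx_u}$. Then*

$$
\mathbb P(Y\to v)\ge\frac{\mathbb P(S_\pi\to v)}{1+2\varepsilon}\qquad\text{for every }v\in V.
$$

*For any nonnegative seeding costs, the expected cost of $Y$ is at most $t$ times that of $\pi$.*

*Proof.* Let $X=\sum_u x_u\mathbf 1\{u\to v\}$. Averaged over $Y$, the sum in (3) equals

$$
\mathbb E[Xe^{-tX}]\le\frac1t\,\mathbb E[1-e^{-tX}]=\frac1t\,\mathbb P(Y\to v).
$$

This proves the first claim. The second follows from $1-e^{-tx_u}\le tx_u$. ∎

### 3.4. Intermediary constraints

In the model of Wang, Xu and Truong, each commission makes a user attempt afresh to activate her followers. A user activated as a non-seed makes one unpaid round of attempts, after which her incoming arcs are removed.

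**Corollary 1.** *In this model, some fixed schedule of at most $2\lceil k\delta^{-1}\log(1/\varepsilon)\rceil$ commissions earns at least $1-2\varepsilon$ times the reward of the best adaptive policy with $k$ commissions.*

*Proof.* We build an IC network. Replace each user $u$ by paid copies $u^1,\dots,u^k$, an unpaid copy $u^0$, and a node $\bar u$ that carries her reward. Only paid copies are eligible. Every copy of $u$ has an arc of probability $1$ to $\bar u$, and an arc of probability $p_{(u,w)}$ to $w^0$ for each follower $w$.

Given a policy for the original model, let the $j$th commission of $u$ use the arcs of $u^j$, and let her unpaid round use those of $u^0$. Every copy used is reachable from the paid copies used so far. The policy can therefore be run in the IC network with no loss of reward. Let $Y$ be the fixed seed set given by Theorem 2 in that network.

If $Y$ contains $n_u\ge1$ copies of $u$, schedule $n_u+1$ commissions of $u$. Couple these with her copies in $Y$ and with $u^0$. Any unpaid round of such a user uses new independent arcs. For a user who is never commissioned, couple her unpaid round with $u^0$.

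By induction along live paths, every copy reachable from $Y$ is used at some time. So the schedule earns at least the reward of $Y$, and it has at most $2|Y|$ commissions. ∎

## 4. Overlap Analysis

To prove Theorem 1, we divide the seeding decisions into two kinds. For the first kind, the new seed's chance of activating $v$ is at most $1/\delta$ times its marginal contribution to $Y$. These decisions are paid for by the sum in (3). For the second kind, a connection from the new seed to $v$ would almost always overlap with a connection from $Y$. We must show that, in total, these decisions add little to what $Y$ already achieves.

We do this by defining a potential and moving arc probabilities to $0$ or $1$, one at a time. This use of convexity is in the spirit of pipage rounding (Ageev and Sviridenko 2004). The form of the estimate was suggested by the capacity bounds of Lyons (1992) for percolation on trees.

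### Nomenclature

Inequality (3) is preserved by averaging over policies, so we fix a deterministic policy $\pi$ and a set $Y$. The probabilities $p$ and the target $v$ will vary.

Consider the following run. First activate everything reachable from $Y$. Then apply the seeds of $\pi$ in order, showing $\pi$ only what it would have seen on its own, and skip seeds that are already active.

A *step* $h$ is a moment at which this run is about to seed an inactive node $u_h$. It is specified by the current active set $A_h\supseteq Y$ and the states of all arcs with tails in $A_h$. Let $[h]$ be the event that these arcs have the specified states. Then:

- The run passes through $h$ exactly on $[h]$.
- On $[h]$, no live arc leads from $A_h$ to its complement.
- The set of all steps is finite and does not depend on $p$.

For $v\notin A_h$, let $B_h(v)$ be the event that $u_h\to v$ in the graph $G-A_h$. For $v\in A_h$, let $B_h(v)=\varnothing$. The events $[h]$ and $B_h(v)$ are independent. As $h$ varies, the events $[h]\cap B_h(v)$ partition $\{S_\pi\to v,\ Y\not\to v\}$.

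| Notation | Definition |
|---|---|
| $M(p,v)$ | $\mathbb P_p(Y\to v)$ |
| $z(p,v)$ | $1-M(p,v)$ |
| $g_h(p,v)$ | $\mathbb P_p([h])\,\mathbb P_p(B_h(v))$, the probability that step $h$ activates $v$ |
| $Z_h(p,v)$ | $\mathbb P_p(B_h(v),\ Y\not\to v)/\mathbb P_p(B_h(v))$ |
| $T(p,v,\zeta)$ | $\sum_h g_h(p,v)\,\mathbf 1\{Z_h(p,v)\le\zeta\}$ |
| $R(v)$ | the set of nodes with a live path to $v$ |
| $p^R$ | the vector $p$ with every arc whose head is in $R$ given probability $0$ |

Sums omit terms of zero weight. Note that $Z_h$ is **not** conditioned on $[h]$: the arcs already seen by the run are drawn afresh. We always have

$$
T(p,v,\zeta)\le\sum_h g_h(p,v)\le z(p,v). \tag{4}
$$

Our goal is the bound $T(p,v,\delta)\le\varepsilon M(p,v)$.

### Auxiliary lemmas

We use two published correlation inequalities.

- **Harris (1960).** Under a product measure, two increasing functions are positively correlated, as are two decreasing functions.
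- **Van den Berg, Häggström and Kahn (2006, Theorem 3.2), with all arcs reversed.** Let $\mathcal C$ be the set of arcs on live paths ending at $v$, and let $v\notin Y$. Conditional on $Y\not\to v$, any two increasing functions of $\mathcal C$ are positively correlated.

The first lemma is a direct consequence of the second inequality.

**Lemma 1.** *Suppose $\mathbb P(Y\not\to v)>0$. For a node $c$, let $m=\mathbb P(Y\to c\mid Y\not\to v)$. Then every step $h$ satisfies*

$$
\mathbb P(B_h(v),\ Y\not\to v,\ Y\to c)\le m\,\mathbb P(B_h(v),\ Y\not\to v).
$$

*Proof.* The indicator of $B_h(v)$ is an increasing function of $\mathcal C$. On $\{Y\not\to v\}$, the conditional probability of $Y\to c$ given $\mathcal C$ is the probability of this connection in a fresh copy of $G-R(v)$. This is a decreasing function of $\mathcal C$. The two functions are therefore negatively correlated given $Y\not\to v$. ∎

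The next lemma transfers a bound on $T$ to cascades that reach a second target $c$ but miss $v$. These are the cascades for which one more arc from $c$ to $v$ would matter.

For a step with $v,c\notin A_h$, define

$$
\hat B_h=B_h(c)\setminus B_h(v),\qquad
\hat g_h=\mathbb P([h])\,\mathbb P(\hat B_h),\qquad
\hat Z_h=\mathbb P(Y\not\to v,\ Y\not\to c\mid\hat B_h).
$$

**Lemma 2.** *Let $q,\zeta\in(0,1)$ and $z=z(p,v)>0$. Suppose $T(p^R,c,\zeta)\le\varphi M(p^R,c)$ for every $R\subseteq V$. Then*

$$
\sum_{h:\ \hat Z_h\le q\zeta z}\hat g_h\ \le\ \frac{\varphi}{1-q}\,\mathbb P(Y\to c\mid Y\not\to v).
$$

*Proof.* Fix a step in the sum, and write $A=A_h$ and $u=u_h$. Let $R_A$ be the set of nodes with a live path to $v$ in $G-A$. For each possible value $R$ of $R_A$, put

$$
b_R=\mathbb P\big(u\to c\text{ in }G-(A\cup R)\big),\qquad
z_R=\mathbb P(Y\not\to v\mid R_A=R).
$$

Here $b_R=0$ if $R$ contains $u$ or $c$.

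If $u\notin R_A$, no live path from $u$ in $G-A$ meets $R_A$. Hence $\mathbb P(\hat B_h\mid R_A=R)=b_R$, and

$$
\nu(R)=\frac{\mathbb P(R_A=R)\,b_R}{\mathbb P(\hat B_h)}
$$

is a probability distribution. For $R$ in its support, write $Z^R=Z_h(p^R,c)$. We establish three facts about $\nu$.

First, $[h]$ is independent of $R_A$, and $R_A=R(v)$ on $[h]$. Given $R(v)=R$, the arcs with tails outside $R$ have law $p^R$. Also $b_R=\mathbb P_{p^R}(B_h(c))$. It follows that

$$
\hat g_h\,\nu(R)=\mathbb P(R(v)=R)\,g_h(p^R,c). \tag{5}
$$

Second, $b_{R_A}$ and $\mathbf 1\{Y\not\to v\}$ are decreasing functions of the arc states. By Harris's inequality,

$$
\bar z:=\sum_R\nu(R)z_R\ \ge\ z. \tag{6}
$$

Third, we claim that

$$
\hat Z_h\ \ge\ \sum_R\nu(R)\,z_R\,Z^R. \tag{7}
$$

To see this, condition on $R_A=R$. The arcs from $V\setminus(A\cup R)$ to $R$ are dead. The arcs from $A$ to $R$ and the arcs of $G-R$ keep their product law. Let $\Gamma$ be the set reached from $Y$ in $G-R$, and let

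$$
Q=\prod_{e\text{ from }\Gamma\cap A\text{ to }R}(1-p_e).
$$

We have $Y\not\to v$ exactly when all arcs in this product are dead. Thus $z_R=\mathbb EQ$, and

$$
\mathbb P(\hat B_h,\ Y\not\to v,\ Y\not\to c\mid R_A=R)=\mathbb E[Q\,\mathbf 1_F],
$$

where $F$ is the event that $u\to c$ in $G-(A\cup R)$ and $c\notin\Gamma$. Note that $\mathbb P(F)=b_RZ^R$.

Now reveal the set $R'$ of nodes that reach $c$ in $G-R$, together with the states of all arcs of $G-R$ with heads in $R'$. This determines whether $F$ occurs. On $F$, the set $\Gamma$ is the set reached from $Y$ in $G-(R\cup R')$, whose arcs have not been revealed. So $\Gamma$ is stochastically smaller than it was before this revelation. Since $Q$ decreases with $\Gamma$, we get $\mathbb E[Q\mathbf 1_F]\ge z_R\,\mathbb P(F)$. Averaging over $R$ proves (7).

By (6), (7) and the assumption $\hat Z_h\le q\zeta z$,

$$
\sum_{R:\ Z^R>\zeta}\nu(R)z_R\le q\bar z.
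$$

Since $z_R\le1$, we conclude that $\nu\{R:Z^R\le\zeta\}\ge(1-q)\bar z\ge(1-q)z$.

Multiply by $\hat g_h$, use (5), and sum over the steps in question. Every set $R$ that appears is disjoint from $Y\cup\{c\}$. Therefore

$$
\begin{aligned}
(1-q)z\sum_{h:\ \hat Z_h\le q\zeta z}\hat g_h
&\le\sum_{R\cap(Y\cup\{c\})=\varnothing}\mathbb P(R(v)=R)\,T(p^R,c,\zeta)\\
&\le\varphi\sum_{R\cap(Y\cup\{c\})=\varnothing}\mathbb P(R(v)=R)\,\mathbb P_{p^R}(Y\to c)\\
&=\varphi\,\mathbb P(Y\to c,\ Y\not\to v).
\end{aligned}
$$

Dividing by $(1-q)z$ completes the proof. ∎

We now define the potential. Fix $q,\zeta\in(0,1)$ and $a,\varphi>0$, and set

$$
\psi_0(\rho)=\log\frac{q^2\zeta+a}{\rho+a},\qquad
\psi=\max\{\psi_0,0\},\qquad
K=\frac{3\varphi}{(1-q)^2}. \tag{8}
$$

For a fixed target $v$ with $z>0$, let $\rho_h=Z_h/z$ and

$$
\Phi(p)=\sum_h g_h\,\psi(\rho_h)+K\log\frac1z.
$$

Call an arc *fractional* if its probability lies in $(0,1)$. Let $W$ be the set of nodes that reach $v$ along arcs of probability $1$. A *frontier arc* is a fractional arc with its head in $W$ and its tail outside $W$.

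Lemma 3 is the main step. It shows that the term $K\log(1/z)$ compensates for any concavity of the sum along a frontier arc.

**Lemma 3.** *Let $e$ be a frontier arc with tail $c$. Let $p_t$ be the vector $p$ with $p_e$ replaced by $t$. Suppose that*

$$
T(p_0^R,c,\zeta)\le\varphi M(p_0^R,c)\quad\text{for all }R\subseteq V,
\qquad
T(p_t,v,\zeta)\le\varphi\quad\text{for all }t\in[0,1].
$$

*Then $t\mapsto\Phi(p_t)$ is convex on the interval where $z(p_t,v)>0$.*

*Proof.* Write $\mathbb P_t$ for the law under $p_t$, and use primes for derivatives in $t$. Let $m=\mathbb P_0(Y\to c\mid Y\not\to v)$, and evaluate $\hat g_h$ and $\hat Z_h$ under $p_0$.

Making $e$ live connects $c$ to $v$, so $z(t)=z(0)(1-tm)$. With $\mu=m/(1-tm)$, we have

$$
z'=-\mu z,\qquad\Big(\log\frac1z\Big)''=\mu^2,\qquad m\le\mu,\qquad(1-t)\mu\le1. \tag{9}
$$

Fix an interior point $t_0$. Let $\mathcal S$ be the set of steps with $g_h>0$ and $\rho_h<q^2\zeta$ at $t_0$. Near $t_0$, the smooth function

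$$
\sum_{h\in\mathcal S}g_h\psi_0(\rho_h)+K\log\frac1z \tag{10}
$$

is at most $\Phi(p_t)$, with equality at $t_0$.

It suffices to show that (10) has nonnegative second derivative at $t_0$. Indeed, $\Phi(p_t)$ is continuous, because $\psi$ is bounded and continuous. If it were not convex, then adding a small positive multiple of $t^2$ and subtracting a suitable affine function would create an interior local maximum. The function (10) for that point, modified in the same way, would have a local maximum with positive second derivative.

Fix $h\in\mathcal S$, drop the subscript, and put

$$
\ell=g\rho,\qquad\xi=\frac{\rho'}{\rho+a}.
$$

Since $g$ is the probability of an event, it is affine in $t$. Hence

$$
\big(g\psi_0(\rho)\big)''=-\frac{\ell''}{\rho+a}+g\xi^2. \tag{11}
$$

Also, $g>0$ implies $A_h\cap W=\varnothing$, since otherwise $v$ would already be active at step $h$.

*Case 1: $c\in A_h$.* The event $[h]$ requires $e$ to be dead, and $B_h(v)$ does not depend on $e$. By Lemma 1, there is $\kappa\in[0,m]$ such that

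$$
g(t)=(1-t)g(0),\qquad\rho(t)=\rho(0)\,\frac{1-t\kappa}{1-tm}.
$$

Thus $\rho'\ge0$ and $\rho''=2\mu\rho'$. By (9),

$$
\ell''=2g(0)\rho'\big((1-t)\mu-1\big)\le0.
$$

So (11) is nonnegative.

*Case 2: $c\notin A_h$.* Now $[h]$ does not depend on $e$. Making $e$ live adds the event $\hat B_h$ to $B_h(v)$, so $g'=\hat g$.

The function $\lambda=\ell z=\mathbb P([h])\,\mathbb P_t(B_h(v),\ Y\not\to v)$ is affine. By Lemma 1, its slope satisfies

$$
\lambda'=\hat g\hat Z-\mathbb P([h])\,\mathbb P_0(B_h(v),\ Y\not\to v,\ Y\to c)\ \ge\ \hat g\hat Z-m\lambda(0).
$$

In particular $\lambda(t)\ge(1-tm)\lambda(0)$, and so $\lambda'\ge\hat g\hat Z-\mu\lambda$. Differentiating $\ell=\lambda/z$ and $\ell=g\rho$ gives

$$
\ell'\ge\frac{\hat g\hat Z}{z},\qquad\ell''=2\mu\ell',\qquad\ell'=\rho\hat g+g\rho'. \tag{12}
$$

Suppose first that $\hat g=0$ or $\hat Z\le q\zeta z(0)$. The last identity in (12) gives $\ell'/(\rho+a)\le\hat g+g\xi$. So (11) is at least

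$$
-2\mu\hat g+g(\xi^2-2\mu\xi)\ \ge\ -2\mu\hat g-\mu^2g.
$$

Otherwise, $\hat Z>q\zeta z(0)\ge q\zeta z$, and (12) gives $\ell'\ge q\zeta\hat g$. Since $\rho<q^2\zeta$, we have $\rho\hat g\le q\ell'$, and hence $(1-q)\ell'\le g\rho'$. So (11) is at least

$$
g\Big(\xi^2-\frac{2\mu\xi}{1-q}\Big)\ \ge\ -\frac{\mu^2g}{(1-q)^2}.
$$

We now sum over $\mathcal S$. Each step in $\mathcal S$ has $Z_h\le\rho_h<\zeta$, so $\sum_{h\in\mathcal S}g_h\le\varphi$. By Lemma 2 applied to $p_0$, the terms $\hat g_h$ from the first alternative of Case 2 sum to at most $\varphi m/(1-q)$. Therefore, at $t_0$,

$$
\Big(\sum_{h\in\mathcal S}g_h\psi_0(\rho_h)\Big)''\ \ge\ -\frac{2\mu m\varphi}{1-q}-\frac{\mu^2\varphi}{(1-q)^2}\ \ge\ -K\mu^2.
$$

By (9), the second derivative of (10) is nonnegative. ∎

Convexity turns a bound on $T$ at one threshold into a new bound at a smaller threshold.

**Lemma 4.** *Let $\psi$ and $K$ be as in (8), and let $N\ge0$. Suppose that, for every target $v$:*

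1. *$T(p,v,\zeta)\le\varphi M(p,v)$ whenever $p$ has fewer than $N$ fractional arcs;*
2. *$T(p,v,\zeta)\le\varphi$ whenever $p$ has at most $N$ fractional arcs.*

*Let $0<\theta<1$ and $0<\rho_0<q^2\zeta$. Then, for every $v$ and every $p$ with at most $N$ fractional arcs,*

$$
T(p,v,\theta\rho_0)\ \le\ \frac1{\psi(\rho_0)}\left(\frac{\theta\,\psi(0)}{1-\theta}+K\log\frac1\theta\right)M(p,v). \tag{13}
$$

*Proof.* If $z<\theta$, then (4) gives $T\le z\le\theta M/(1-\theta)$. This implies (13), since $\psi(0)\ge\psi(\rho_0)$.

For $z\ge\theta$, we prove by induction on the number of fractional arcs that

$$
\Phi(p)\le\Lambda(1-z),\qquad\text{where }\ \Lambda=\frac{\theta\psi(0)+K\log(1/\theta)}{1-\theta}. \tag{14}
$$

When $z=\theta$, this follows from (4). When there is no frontier arc, $R(v)=W$ almost surely, so $z\ge\theta$ forces $z=1$. Then every $\rho_h$ equals $1$, and both sides of (14) vanish.

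Otherwise, choose a frontier arc and vary its probability $t$. The set of $t$ with $z(t)\ge\theta$ is an interval $[0,t^*]$. By Lemma 3, $\Phi-\Lambda(1-z)$ is convex on it. At each endpoint, either there is one fewer fractional arc or $z=\theta$. So (14) holds at both endpoints, and hence throughout the interval.

Since $\log(1/z)\ge1-z$ and $\theta\log(1/\theta)\le1-\theta$, inequality (14) gives

$$
\sum_h g_h\psi(\rho_h)\le(\Lambda-K)M\le\left(\frac{\theta\psi(0)}{1-\theta}+K\log\frac1\theta\right)M.
$$

A step with $Z_h\le\theta\rho_0$ has $\rho_h\le\rho_0$, and contributes at least $g_h\psi(\rho_0)$ to the left side. This proves (13). ∎

We apply Lemma 4 in two ways. With $\theta$ close to $1$, the new coefficient is of order $\sqrt\varphi$. This allows an induction to close with a constant that does not depend on the network.

**Lemma 5.** *For all $p$, all $v$ and all $0<s\le1$,*

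$$
T(p,v,e^{-s})\le10^8s^{-4}M(p,v).
$$

*Proof.* We use induction on the number $N$ of fractional arcs, simultaneously for all $v$ and $s$. Put $b=s/5$ and choose

$$
\zeta=q=e^{-b},\quad\varphi=10^8b^{-4},\quad a=1,\quad\rho_0=e^{-4b},\quad\tau=\frac b{2\sqrt\varphi},\quad\theta=e^{-\tau}.
$$

The first hypothesis of Lemma 4 is the induction hypothesis, and is vacuous for $N=0$. The second holds because $\varphi\ge1$. Since $\tau\le b$, we have $\theta\rho_0\ge e^{-s}$.

Using $b\le1/5$ and $1-q\ge0.9b$, we obtain

$$
\psi(0)\le1,\qquad
\psi(\rho_0)=\int_{3b}^{4b}\frac{dy}{1+e^y}\ge\frac b4,\qquad
\frac\theta{1-\theta}\le\frac1\tau,\qquad
K\le\frac{4\varphi}{b^2}.
$$

The coefficient in (13) is therefore at most

$$
\frac4b\left(\frac1\tau+\frac{4\varphi\tau}{b^2}\right)=\frac{16\sqrt\varphi}{b^2}=\frac{16\cdot10^4}{b^4}=\frac{10^8}{s^4}.
$$

This closes the induction. ∎

With $\theta$ close to $0$, Lemma 4 halves the coefficient up to a small additive term.

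**Lemma 6.** *Let $0<\zeta<1$, and suppose $T(p,v,\zeta)\le\varphi M(p,v)$ for all $p$ and $v$. Then, for $0<\theta\le1/2$ and all $p$ and $v$,*

$$
T(p,v,\theta^{51}\zeta)\le\left(4\theta+\frac\varphi2\right)M(p,v).
$$

*Proof.* Both hypotheses of Lemma 4 hold for every $N$, since $M\le1$. Take $q=1/2$ and $a=\rho_0=\theta^{48}\zeta/4$. Then $K=12\varphi$ and $\theta\rho_0\ge\theta^{51}\zeta$. Moreover,

$$
\psi(0)=\log(1+\theta^{-48})\ge48\log\frac1\theta,\qquad
\psi(\rho_0)=\psi(0)-\log2\ge\frac{\psi(0)}2.
$$

The coefficient in (13) is at most $2\theta/(1-\theta)+24\varphi/48\le4\theta+\varphi/2$. ∎

### Major result

**Theorem 4.** *For all $p$, all $v$ and all $0<\varepsilon\le1$,*

$$
T(p,v,\delta(\varepsilon))\le\varepsilon\,\mathbb P(Y\to v).
$$

*Proof.* Lemma 5 gives the coefficient $10^8$ at threshold $e^{-1}$. Apply Lemma 6 exactly $J$ times with $\theta=\varepsilon/16$. By (2), the threshold becomes $\delta(\varepsilon)$, and the coefficient is at most $8\theta+10^8\,2^{-J}\le\varepsilon$. ∎

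*Proof of Theorem 1.* Split the steps according to whether $Z_h\le\delta$. By Theorem 4,

$$
\mathbb P(S_\pi\to v)\le\mathbb P(Y\to v)+\sum_h g_h\le(1+\varepsilon)\,\mathbb P(Y\to v)+\frac1\delta\sum_h g_hZ_h.
$$

For every step,

$$
g_hZ_h=\mathbb P([h])\,\mathbb P(B_h(v),\ Y\not\to v)\le\mathbb P([h])\,\mathbb P(u_h\to v,\ Y\not\to v).
$$

The run seeds a node $u$ at most once, and only if $u\in S_\pi$. Hence $\sum_{h:u_h=u}\mathbb P([h])\le x_u$, which proves (3). ∎

*Connection to percolation.* Let $\pi$ seed a fixed set $U$ in some order, and suppose $\mathbb P(Y\not\to u)\le\delta$ for all $u\in U$. By Harris's inequality, $Z_h\le\mathbb P(Y\not\to u_h\mid B_h(v))\le\delta$. Theorem 4 then gives

$$
\mathbb P(U\to v)\le(1+\varepsilon)\,\mathbb P(Y\to v).
$$

On undirected graphs, this recovers Conjecture 3 of Kozma and Nitzan (2024), which has been proved in a sharper form (Leder 2026; see Blanc-Renaudie 2026 and Gouéré 2026). That sharper inequality was first applied to adaptivity gaps by de Azevedo and Hennebelle (2026). Our proof does not use it.

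## 5. How Many Extra Seeds Are Necessary

The budget multiplier must grow at least linearly in $1/\varepsilon$. We show this with the directed path that Chen and Peng (2019) used at equal budgets.

**Proposition 1.** *Let $t\ge1$ be an integer. Suppose that, on every network and for every $k$, some fixed set of at most $tk$ seeds earns at least $(1-\varepsilon)\mathrm{OPT}_k$. Then $t\ge1/(3\varepsilon)$.*

*Proof.* Take a directed path with $kL$ nodes, unit rewards and arc probabilities $1-1/L$.

The policy that always seeds the first inactive node earns $\min\{kL,\ X_1+\dots+X_k\}$. Here the $X_i$ are independent geometric variables with mean $L$ and variance at most $L^2$. Hence $\mathrm{OPT}_k\ge kL-L\sqrt k$.

A fixed seed set divides the path into segments that begin at seeds. A segment with $j$ nodes earns $L(1-(1-1/L)^j)$ in expectation. By concavity, $tk$ seeds earn at most $tkL(1-(1-1/L)^{L/t})$.

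Letting $L$ and $k$ tend to infinity gives

$$
1-\varepsilon\le t(1-e^{-1/t})\le1-\frac1{3t},
$$

as required. ∎

The best multiplier therefore lies between $\Omega(1/\varepsilon)$ and $\exp(O(\log^2(2/\varepsilon)))$. We have not determined whether it is polynomial in $1/\varepsilon$. Our method also does not determine the exact adaptivity gap at equal budgets.
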